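# THE AVERAGE NUMBER OF STEPS PERFORMED BY THE SELF-DUAL SIMPLEX ALGORITHM ON PROBLEMS THAT HAVE AN OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

Megiddo proved that in Smale's model the average number of steps of the self-dual simplex algorithm is bounded by a function of the number $m$ of constraints alone. When the number $n$ of variables is much larger than $m$, almost all problems in this model are unbounded, and he asked what happens on the others. We study the average $\rho^c(m,n)$ conditioned on the existence of an optimal solution, for the traditional starting point $(1,\ldots,1)$. For fixed $m$ we prove that $\rho^c(m,n)\sim\gamma_m\ln n$, with an explicit constant satisfying $\gamma_m\sim(2/\pi)m^{3/2}$. For all $m\le n$ we prove that $\rho^c(m,n)$ is at most $m^{3/2}$ times a polylogarithmic factor in $n$. A lower bound of order $m^{3/2}\ln n$ holds once $n$ exceeds a fixed power of $2m$.

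*Key words:* Probabilistic analysis, self-dual simplex, Lemke's algorithm, conditional expectation.

## 1. Introduction

This paper concerns the self-dual simplex algorithm of Dantzig [10] and Lemke [15], started at $e=(1,\ldots,1)^T$, for the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\ x\ge0,\qquad A\in R^{m\times n}.$$

All coefficients are independent standard normal variates, which is equivalent to the spherically symmetric model of Smale [17]. By duality we may assume $m\le n$. Smale bounded the average number of steps, for fixed $m$, by a power of $\ln n$. Megiddo [16] removed the dependence on $n$. For lexicographic starting points the average is $O(m^2)$ [3, 4, 19].

These results share a well-known weakness (see [9, 16]). An optimal solution exists with probability only $2^{-m-n}\binom{m+n}{m}$, so for $n\ge2m$ the averages say almost nothing about problems that can be solved. In the conclusion of [16], Megiddo therefore introduced the conditional average $\rho^c(m,n)$ and suggested that it might tend to infinity with $n$. The bounds he could give were $\binom{m+n}{m}$ and an exponential in $n$. We know of no later improvement.

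Several results are related. Adler [1] and Haimovich [12] bounded the length of a parametric path conditioned on its being nonempty, but their path has no known starting basis. Borgwardt [8] analyzed a different algorithm on problems that are feasible by construction. He found the order $m^{3/2}\sqrt{\ln n}$ for Gaussian shadows in dimension $m$, as the number $n$ of inequalities tends to infinity. Smoothed analysis [5, 9, 14, 18] gives polynomial bounds for specially designed algorithms with several phases. None of these results covers the self-dual path conditioned on an exponentially rare event.

We take $\rho^c(m,n)$ to be the expected number of steps given that an optimal solution exists. We prove the following, where $C$ is an absolute constant:

$$\lim_{n\to\infty}\frac{\rho^c(m,n)}{\ln n}=\gamma_m\quad\text{for every fixed }m\qquad\text{(Theorem 7.2)},$$

$$\rho^c(m,n)\le Cm^{3/2}(\ln 8n)^C\quad\text{for all }m\le n\qquad\text{(Theorem 5.4)},$$

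$$\rho^c(m,n)\ge C^{-1}m^{3/2}\ln n\quad\text{for }n\ge(2m)^C\qquad\text{(Theorem 7.1)}.$$

The constant in the first statement is

$$\gamma_m=m\,E\left|\varepsilon_0-\bar\varepsilon+\Theta\Big(\frac{m+1}{m}\sum_{j=1}^m(\varepsilon_j-\bar\varepsilon)^2\Big)^{1/2}\right|.\tag{1.1}$$

Here $\varepsilon_0,\ldots,\varepsilon_m$ are standard exponential, $\Theta$ has density $(2/\pi)(1+\theta^2)^{-2}$, all are independent, and $\bar\varepsilon$ is the mean of $\varepsilon_1,\ldots,\varepsilon_m$. Thus $\gamma_1=1$, and the law of large numbers gives $\gamma_m\sim(2/\pi)m^{3/2}$.

So the independence of $n$ found in [16] fails on solvable problems. The algorithm is nevertheless fast on them, and the exponent $3/2$ cannot be lowered.

Section 3 bounds the number of steps by the flux of vector fields in the space of problems. Its first step is a primal-dual analogue of the trade-off between edge lengths and angles used by Huiberts, Lee and Zhang [14]. Sections 4 and 5 construct fields that preserve, or nearly preserve, solvability. Sections 6 and 7 evaluate the dominant part of the path by integral formulas in the manner of Borgwardt [8].

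## 2. Preliminaries

Put $\ell=\ln 8n$. The letter $C$ denotes absolute constants, not always the same. We write $e_I$ for the indicator vector of a set $I$, $\phi$ for the normal density and $\bar\Phi$ for its upper tail. If $a_j$ is the $j$th column of $A$, we call $g_j=(c_j,-a_j)\in R^{m+1}$ a *column*. For $y\in R^m$ let $\hat y=(1,y)$.

The algorithm follows the nonnegative solutions of

$$s=b-Ax+\lambda e,\qquad w=A^Ty-c+\lambda e,\qquad x^Tw=y^Ts=0,\tag{2.1}$$

as $\lambda$ decreases from $\infty$ towards $0$. Note that $w_j=\lambda-\hat y^Tg_j$. Let $L=e^Tx+e^Ty$. Every solution satisfies

$$\lambda L=c^Tx-b^Ty,\tag{2.2}$$

and every direction that preserves the linear equations in (2.1) satisfies

$$\dot x^T\dot w+\dot y^T\dot s=\dot\lambda\dot L.\tag{2.3}$$

For the difference of two solutions the left side is nonpositive. Hence $L$ does not decrease as $\lambda$ decreases, and the solutions with a given $\lambda$ form a convex set. With probability one the solutions form a single polygonal path [15, 17].

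A *vertex* is a point of the path with $\lambda>0$ at which both members of a complementary pair vanish. The vertices are the feasible artificial bases counted in [16], and their number $N$ is the number of steps.

An *edge* is described by sets $I,J$ such that only $\lambda$ and the *basic* variables $x_J,y_I,s_{I^c},w_{J^c}$ may be nonzero. There are two kinds.

- If $|I|=|J|$, then $L$ is constant and $\lambda$ is a parameter. This is a *$\lambda$-edge*, and we put $\Delta=\det A_{IJ}$.
- If $|J|=|I|\pm1$, then $\lambda$ is constant and $L$ is a parameter. This is an *$L$-edge*, and $\Delta$ is the determinant of $A_{IJ}$ bordered by a row or a column of ones.

The two kinds alternate, so two steps make one ordinary simplex pivot, and $N\le2\binom{m+n}{m}\le2(2n)^m$. We write $t$ for the parameter, either $\lambda$ or $L$. The symbol $\int\cdots dt$ means integration over all $t$-edges except the initial ray $I=J=\emptyset$. Almost every value of $t$ is covered at most once. By (2.2), $\lambda\le\max(\|b\|_\infty,\|c\|_\infty)$ on these edges.

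Let $S$ be the event that there is an optimal solution, so that $\rho^c(m,n)=E[N\mid S]$. On $S$ let $L^*$ be the final value of $L$. Let $S'\supset S$ be the event that the dual is feasible. The following facts use the familiar counting of sign changes [2].

**Proposition 2.1.**

(a) *$P(S)=2^{-m-n}\binom{m+n}{m}$ and $P(S')\le C\sqrt m\,P(S)$. If $n\ge2m$, then $P(S')\le2P(S)$.*

(b) *Given $S$, the optimal basis is uniformly distributed. Given this basis, its basic $x_j$ and $y_i$ are absolute values of standard Cauchy variates. In particular $P(L^*>r\mid S)\le Cm^2/r$.*

(c) *Given $S'$, the probability that all dual feasible points have $\|\hat y\|>r$ is at most $C\sqrt m/r$.*

(d) *Given $S'$, the vector $b$ is standard normal and independent of $(A,c)$. Any $k$ columns have joint density at most $2^k$ times the normal density.*

**Proof.** Changing the signs of rows of $(A,b)$, or of columns $g_j$, preserves the distribution. Each basis is optimal for exactly one of the $2^{m+n}$ sign patterns. Moreover, $A_{IJ}^{-1}b_I$ and $A_{IJ}^{-T}c_J$ are each distributed as a normal vector divided by an independent normal variate. This gives $P(S)$ and (b).

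The dual feasible patterns correspond to the cells of the arrangement of hyperplanes $y_i=0$, $a_j^Ty=c_j$. There are $\sum_{i\le m}\binom{m+n}{i}$ cells. The ratio of term $i-1$ to term $i$ is $i/(m+n-i+1)$, and (a) follows.

For a cell not containing the origin, consider the flat spanned by the face containing its least-norm point. The signs of the slacks and multipliers at this point recover the cell from the flat. There are as many flats as cells, and each flat contains a point $A_{IJ}^{-T}c_J$ with prescribed $I,J$. The norm of this point exceeds $r$ with probability at most $\sqrt m/r$. This proves (c).

Finally, $S'$ does not involve $b$, and adding a column preserves dual feasibility with probability at least $1/2$. This proves (d). ∎

We use two choices of an *anchor* $y^*$. On $S$ it may be the dual optimal solution, and on $S'$ the dual feasible point of least norm. Put $Y=\|\hat y^*\|$ and $u=\hat y^*/Y$. Let $J^*$ be the set of columns tight at $y^*$, so that $|J^*|\le m$.

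For either choice, $y^*$ is determined by $b$ and the columns in $J^*$, and the other columns need only satisfy $u^Tg_j<0$. Given $b$, $J^*$ and those columns, the others are therefore independent with law $\Gamma$, the normal law conditioned on $u^Tg<0$.

Now fix $I,J$ and $t$ as well. Then $x,y,s,\lambda$ are determined by $b$ and the columns in $J$. Call the columns outside $J\cup J^*$ *free*, and let $n_f$ be their number. Define

$$q=\Gamma\{\hat y^Tg>\lambda\},\qquad U=\frac{n_fq}{1-q},\qquad\sigma=\operatorname{dist}(\hat y,\operatorname{span}u),\qquad\tau=\frac\lambda\ell+\frac mn\|\hat y\|.$$

Let $E_f$ denote expectation over the free columns, given the other data and given that the point lies on the path. Under $E_f$ they are independent, with law $\Gamma$ conditioned on $\hat y^Tg\le\lambda$.

**Proposition 2.2.** *For unit vectors $\xi,\psi$ not depending on the free columns,*

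$$\Big|E_f\sum_{j\text{ free}}\big((\xi^Tg_j)(\psi^Tg_j)-\xi^T\psi\big)\Big|\le C\ell(1+U).$$

*The number $\mathcal N$ of indices $j\notin J$ with $w_j<\tau$ satisfies $E_f\mathcal N\le C(m+U)$.*

**Proof.** The summand is even in $g_j$, so its mean under $\Gamma$ is zero. It has exponential tails, so its integral over the excluded set of measure $q$ is at most $C\ell q+1/n$ in absolute value. Multiplication by $n_f/(1-q)$ gives the first claim.

Under $\Gamma$ we have

$$\hat y^Tg=\sigma G-(u^T\hat y)z,\tag{2.4}$$

where $G$ is normal, $z$ is an independent half-normal variate, and $u^T\hat y\ge0$. For $r\ge0$,

$$\bar\Phi((1-1/\ell)r)\le C\bar\Phi(r)+1/n.$$

This follows from $\phi(r)/\bar\Phi(r)\le r+1$ when $r\le3\sqrt\ell$, and from the normal tail bound otherwise. Hence $\Gamma\{\hat y^Tg>\lambda-\lambda/\ell\}\le Cq+1/n$. The density of $\hat y^Tg$ is at most $1/\|\hat y\|$, so $\Gamma\{\hat y^Tg>\lambda-\tau\}\le Cq+(m+1)/n$. The second claim follows, since $J^*$ contributes at most $m$ indices. ∎

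We also need the $\epsilon$-net theorem [7]. For $k$ independent, identically distributed points in $R^d$, the probability that some half-space of measure at least $\epsilon$ contains none of them is at most

$$2(2k)^{d+1}2^{-\epsilon k/2}.\tag{2.5}$$

## 3. A method for counting vertices

**Proposition 3.1.** *At a vertex, let $v$ be the vanishing basic variable of the adjacent $\lambda$-edge, and $\bar v$ its complement, which is basic on the adjacent $L$-edge. Then*

$$\frac{dv}{d\lambda}\cdot\frac{d\bar v}{dL}=1.$$

**Proof.** Normalize the two edge directions by $\dot\lambda=1$ and $\dot L=1$, and apply (2.3) to their sum. Every other complementary pair has a member that vanishes on both edges. ∎

From now on $v$ denotes one of the four *types* $x,w,y,s$, and $\bar v$ the complementary type. For a function $F\ge0$, let $\Sigma_{t,v}(F)$ be the sum of $F/|dv/dt|$ over those ends of $t$-edges at which a basic variable of type $v$ vanishes. The initial ray is omitted. If $F_{\lambda,v}F_{L,\bar v}=F^2$ for each $v$, then Proposition 3.1 and the inequality of the means give

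$$\sum_{\text{vertices except the first}}F\ \le\ \sum_{t,v}\Sigma_{t,v}(F_{t,v}).\tag{3.1}$$

For given $I,J$, let $\Omega$ be the space with coordinates $(A,\lambda,x_J,y_I,s_{I^c},w_{J^c})$, all but $A$ being nonnegative. We regard $b$ and $c$ as functions on $\Omega$, defined by (2.1). Let $\nu$ be the measure with density $\Delta^2\varphi(A,b,c)$, where $\varphi$ is the normal density of the data.

The map from $\Omega$ to $(A,b,c,t)$ has a block triangular Jacobian with absolute determinant $\Delta^2$. The map from a face $v=0$ to $(A,b,c)$ therefore has absolute Jacobian $\Delta^2|dv/dt|$. After summing over $I,J$, it follows that $E\int F\,dt$ is the integral of $F$ with respect to $\nu$. Likewise, $E\Sigma_{t,v}(F)$ is the integral of $F\Delta^2\varphi$ over the faces of type $v$.

A $C^1$ vector field $V$ on $\Omega$ is *of type $v$* if its inward component is $1$ on the faces of type $v$ and it is tangent to all other faces, including $\lambda=0$. Dots will denote derivatives along its flow $T_h$. Its divergence with respect to $\nu$ is

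$$\operatorname{div}V=(\text{Euclidean divergence})+2\dot\Delta/\Delta-b^T\dot b-\sum_jg_j^T\dot g_j.$$

The *rate of decrease* of $F$ is $\Psi=\limsup_{h\downarrow0}(F-F\circ T_h)_+/h$.

**Proposition 3.2.** *Let a field of type $v$ be given for each $t$-edge. Suppose the quotients defining $\Psi$ are bounded on compact sets, and $\Psi$, $F\|V\|$, $F\operatorname{div}V$ are $\nu$-integrable. Then*

$$E\Sigma_{t,v}(F)\le E\int(\Psi-F\operatorname{div}V)\,dt.$$

**Proof.** By the integrability assumptions, we may multiply $F$ by a smooth cutoff with compact support and remove the cutoff at the end. The flow maps $\Omega$ injectively into itself. The layer swept out from the faces of type $v$ before time $h$ is disjoint from $T_h\Omega$. The integral of $F$ over this layer is thus at most $\int(F-\mathcal J_h\,F\circ T_h)\,d\nu$, where $\mathcal J_h$ is the Jacobian of $T_h$ with respect to $\nu$. Divide by $h$ and apply Fatou's lemma to each side. ∎

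The function $F$ need not be continuous. It may contain the indicator of any event that the flow never leaves, however rare that event is. In our applications, integrability will follow from normal tails together with Proposition 2.1(b) or a cutoff in $L$.

## 4. An estimation for short ranges of the parameter

The next estimate is crude in $m$. We need it to dispose of the two ends of the path. In this section the anchor is the dual optimal solution.

**Proposition 4.1.** *Let $\Lambda\subset(0,n]$ be an interval and $T=1+\int_\Lambda d\lambda/(\lambda+1/n)$. Then*

$$E\Big[\sum_{\text{vertices with }\lambda\in\Lambda}(1+L)^{1/4}\ \Big|\ S\Big]\le Cm^C\ell^{3/4}\sqrt T.$$

**Proof.** We first bound $U$ by the argument of the sampling lemma [11]. Condition on $b$ and the columns in $J^*$, and fix $t$. We claim that the expectation of $U$ at the point with parameter $t$ is at most $m+1$. Here $U=0$ if there is no such point.

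Since $U(1-q)^{n_f}=n_fq(1-q)^{n_f-1}$, this expectation is at most the expected number of pairs $I,J$ whose point violates exactly one condition, $w_j\ge0$ with $j$ free. Such a point is the point with parameter $t$ for the problem without column $j$. That problem has the same $L^*$, so the full problem also has a point with parameter $t$. This point has $x_j>0$, since otherwise the two points would coincide. There are at most $m+1$ such $j$, which proves the claim.

Put $\lambda'=\lambda+1/n$ and $\tau'=\lambda'/\ell\le\tau$. We use the following fields. Coordinates not mentioned are fixed.

| Type | Field | Upper bound on $-\operatorname{div}V$ | $D_v$ |
|---|---|---|---|
| $x$ | $\dot x=e_J$ | $b^TAe_J$ | $\sqrt\ell$ |
| $s$ | $\dot s=e_{I^c}$ | $b^Te_{I^c}$ | $1$ |
| $y$ | $\dot y=e_I$ | $\sum_jc_je_I^Ta_j$ | $\ell$ |
| $w$ | $\dot w_j=(1-w_j/\tau')_+^2$ for $j\notin J$ | $\mathcal N(2/\tau'+\lVert c\rVert_\infty)$ | $\ell/\lambda'$ |

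These fields respectively add $Ae_J$ to $b$, increase $b$, add $A^Te_I$ to $c$, and decrease $c$. Each preserves both primal and dual feasibility, and fixes $\lambda$. With $\kappa=\ell^{3/4}/\sqrt T$, take

$$F_{\lambda,v}=1_S1_\Lambda\frac{\kappa(1+L)^{3/4}}{\lambda'D_v},\qquad F_{L,v}=1_S1_\Lambda\frac{\lambda'D_{\bar v}}{\kappa(1+L)^{1/4}}.$$

Their rates of decrease are at most $m+1$ times their values.

By Proposition 2.1, all coefficients are at most $C\sqrt\ell$ in absolute value, except with conditional probability $n^{-C'}$, where $C'$ is as large as we wish. The integrals in Proposition 3.2 are at most $(1+L^*)^{3/4}$ times a fixed polynomial in $n$ and the norm of the data. By Hölder's inequality, the exceptional event is negligible.

For type $y$ we impose the coefficient bound only on $b$ and the columns that are not free, and then take $E_f$. For type $w$ we bound $\|c\|_\infty$ first and then take $E_f$. Since $\lambda'\le C\sqrt\ell$, Proposition 2.2 bounds each integrand by

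$$Cm^C(1+\|b\|+U)D_vF_{t,v}.$$

Also $\lambda'D_vD_{\bar v}\le C\ell^{3/2}$. Using the claim, (3.1), and $L\le L^*$, we obtain the bound

$$1+Cm^C(\kappa T+\ell^{3/2}/\kappa)\,E\big[(1+\|b\|)(1+L^*)^{3/4}\mid S\big].$$

The last expectation is at most $Cm^C$. ∎

## 5. An estimation of $\rho^c(m,n)$ for all $m$ and $n$

To obtain the right power of $m$ we must also move $A$. The new fields do not preserve $S$, so we replace its indicator by a softer weight.

In this section $a\lesssim b$ means $a\le C\ell^Cb$. We may assume that $n$ is large. The anchor is the least-norm point, and $Y=\infty$ outside $S'$. We call the problem *wide* if $n>m\ell^2$ and *narrow* otherwise. Define

$$d=\min\{\|(Ax-x_0b)_+\|:\ (x_0,x)\ge0,\ \|(x_0,x)\|=1\}.$$

This quantity vanishes on $S$ and is $1$-Lipschitz in the operator norm of $[-b,A]$.

**Proposition 5.1.** $P\big(S'\cap\{d\le1/(6\sqrt m)\}\big)\le3P(S)$.

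**Proof.** If $d=0$, then by general position the primal is almost surely feasible. This case contributes $P(S)$.

Suppose $d>0$. Put $B=[-b,A]$, let $z$ be a minimizer with support $J$, and let $I=\{i:(Bz)_i>0\}$. The optimality conditions show that, almost surely, $d^2$ is the least eigenvalue of $B_{IJ}^TB_{IJ}$, with eigenvector $z_J$. Hence $k=|I|-|J|\ge0$. They also give $B_{Ij}^TB_{IJ}z_J>0$ for $j\notin J$. For given $I,J$, at most two of the $2^{m+n+1}$ sign changes of rows and columns produce these signs together with the required signs of $z_J$ and $Bz$.

The least singular value of $B_{IJ}$ is at most $\epsilon$ with probability at most $(3\sqrt m\,\epsilon)^{k+1}$. This follows from [13, Proposition A.3], and is immediate if $|J|=1$. There are at most $\binom{m+n+1}{m-k}\le2\binom{m+n}{m}$ pairs $I,J$ for each $k$. Summation gives $2P(S)$. ∎

Choose $M=n^C$ so that, by Proposition 4.1, the vertices with $L>M$ and $\lambda\le n$ contribute at most $1$ to $\rho^c$. Put $\lambda_0=1/(nM)$ and $Y_0=(2n)^{m+2}$. Since $N\le2(2n)^m$, Proposition 2.1 shows that vertices with $\lambda>n$, and problems with $Y>Y_0/2$, contribute $O(1)$. It therefore suffices to estimate the sum over vertices of

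$$F=\Big(1-\frac L{2M}\Big)_+\Big(1-\frac Y{Y_0}\Big)_+\times\begin{cases}1&\text{(wide)},\\(1-6\sqrt m\,d)_+&\text{(narrow)}.\end{cases}$$

Let $S''$ be $S'$ in the wide case, and the event of Proposition 5.1 in the narrow case. Then $F=0$ outside $S''$, and $P(S'')\le3P(S)$. All integrals below are restricted to $L\le2M$.

Consider the following conditions.

- (G1) The vector $b$, and every matrix of at most $2m+1$ columns, has norm at most $C\sqrt{m\ell}$.
- (G2) In the wide case, $q\le Cm\ell/n$ along the whole path.
- (G3) All coefficients are at most $C\sqrt\ell$ in absolute value.

Let $C'$ be any prescribed constant. By Proposition 2.1(d), a union bound and (2.5), we can choose $C$ so that, given $S'$, (G1) and (G2) fail with probability at most $n^{-C'}/Y_0$, and (G3) fails with probability at most $n^{-C'}$. Let $\mathcal G$ be the event that all three hold. Finally put

$$\mu=c^Tx,\qquad X=\sqrt{m+\mu^2},\qquad H=1+e^Ty/\sqrt m\le\sqrt2\,\|\hat y\|.$$

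**Proposition 5.2.** *Under* (G1) *and* (G2), *we have $\sigma\lesssim\tau$ and*

$$\int\frac{d\lambda}{\lambda+\lambda_0}\lesssim1,\qquad\int\frac{\lambda+\lambda_0}{XH}\,dL\lesssim1+\|b\|_\infty.$$

*On $\mathcal G$,*

$$\int\frac{\lambda+\lambda_0}{X\tau}\,dL\lesssim\begin{cases}\min\{M,\ 1+|b^Ty^*|/\sqrt m\}&\text{(wide)},\\1&\text{(narrow)}.\end{cases}$$

**Proof.** In the narrow case $\sigma\le\|\hat y\|\lesssim\tau$. In the wide case, if $\sigma\ge2\lambda$, then (2.4) gives

$$q\ge P(G>1)\,P\big(z\le\sigma/(2\|\hat y\|)\big)\ge\sigma/(C\|\hat y\|).$$

So (G2) implies $\sigma\lesssim\tau$.

By (G1), $\lambda\lesssim\sqrt m\le X$, which bounds the first integral. By (2.2), $\lambda L\le(1+\|b\|_\infty)XH$, which bounds the second. In both $L$-integrals the contribution of $\lambda_0$ is at most $2Mn\lambda_0=2$. The narrow case of the third bound follows from $H\lesssim\tau$.

For the wide case write $\hat y=\alpha\hat y^*+p$ with $p\perp\hat y^*$, so that $\|p\|=\sigma$. The first coordinate gives $|1-\alpha|\le\sigma$. Hence

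$$|b^T(y-y^*)|\le K\sigma,\qquad K=\|b\|+|b^Ty^*|.$$

If $\sigma\ge1/2$, then (2.2) yields $\lambda L\le(2|\mu|+3K)\sigma$.

If $\sigma<1/2$, then $\alpha>1/2$. The vector $\beta=(\mu,-b-\lambda e)$ satisfies

$$\beta^T\hat y=\lambda e^Tx\ge0,\qquad\beta^T\hat y^*=(c-A^Ty^*)^Tx-s^Ty^*\le0.$$

Therefore $|\beta^T\hat y^*|\le2\|\beta\|\sigma$. Since $\lambda(L-e^Ty^*)=\beta^T\hat y^*+b^T(y^*-y)$, we get $\lambda|L-e^Ty^*|\le(2\|\beta\|+K)\sigma$.

On $\mathcal G$ we have $\|\beta\|\lesssim X$. So in both cases

$$\frac\lambda{X\tau}\lesssim\frac{1+|b^Ty^*|/\sqrt m}{\min\{L,\ |L-e^Ty^*|\}}.$$

The left side is also at most $\ell$. Integration over $[0,2M]$ completes the proof. ∎

We now redefine

$$D_x=\frac{m^2}X,\qquad D_s=\frac{m^{3/2}}X,\qquad D_y=\frac{m^{3/2}}H,\qquad D_w=\frac m\tau,$$

and use (3.1) with $F_{t,v}=Ff_{t,v}$, where

$$f_{\lambda,v}=\frac{m^{3/2}}{(\lambda+\lambda_0)D_v},\qquad f_{L,v}=\frac{(\lambda+\lambda_0)D_{\bar v}}{m^{3/2}}.$$

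**Proposition 5.3.** *For each $t$ and $v$,*

$$E\Sigma_{t,v}(Ff_{t,v})\lesssim E\Big[1_{S''\cap\mathcal G}\int f_{t,v}D_v\,dt\Big]+m^{3/2}P(S).$$

**Proof.** We construct a field of each type and check on $\mathcal G$ that the following quantities are $\lesssim D_v$:

- $-\operatorname{div}V$ and $|\dot f_{t,v}|/f_{t,v}$;
- $|\dot L|/M$ and the rate of decrease of $(1-Y/Y_0)_+$;
- in the narrow case, $\sqrt m(\|\dot A\|+\|\dot b\|)$, which controls the factor containing $d$.

There will be one extra term, proportional to $Z=1_{\{Y<Y_0\}}Y^2/Y_0\le Y_0$. We estimate it using only (G1) and (G2). Apart from the factor $Z$, all integrands are bounded by a fixed polynomial in $n$ and the norm of the data. The events on which the conditions fail are thus negligible.

Two sums over all columns occur, namely $\mathcal N$ and

$$\mathcal B(\xi,\psi)=\sum_{j=1}^n\big((\xi^Tg_j)(\psi^Tg_j)-\xi^T\psi\big).$$

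We may use the bounds

$$\mathcal N\lesssim m,\qquad|\mathcal B(\xi,\psi)|\lesssim m\|\xi\|\|\psi\|.\tag{5.1}$$

In the narrow case they follow from (G1) and $n\lesssim m$. In the wide case, the vectors $\xi,\psi$, the factors multiplying these sums, and the condition $q\le Cm\ell/n$ at the given point will not depend on the free columns. Under that condition we replace each sum by its $E_f$-expectation. Then $U\lesssim m$, and Proposition 2.2, with (G1) for the remaining columns, gives (5.1).

*Type $w$.* For $j\notin J$ put $\dot w_j=(1-w_j/\tau)_+^2$ and $\dot a_j=\dot w_j\,y/\|\hat y\|^2$. Then $\dot g_j=-\dot w_j\hat y/\|\hat y\|^2$, so $Y$ does not increase. The quantities $b,\Delta,L,f_{t,w}$ are fixed.

An index with $w_j<\tau$ contributes at most $2/\tau+(w_j-\lambda)_+/\|\hat y\|^2$ to $-\operatorname{div}V$. This is at most $6/\tau$, because $\lambda<\tau$ implies $\tau\le2\|\hat y\|$. Hence $-\operatorname{div}V\le6\mathcal N/\tau\lesssim D_w$. In the narrow case $\|\dot A\|\le\sqrt n/\|\hat y\|\lesssim\sqrt m/\tau$.

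*Type $y$.* Put $\dot y=e_I$ and $\dot A=-e_Ie_I^TA/(\sqrt mH)$. With $\xi=(1,e_I/\sqrt m)$ and $\psi=(0,e_I)$, equations (2.1) give

$$\dot g_j=-\frac{\psi^Tg_j}H\,\xi,\qquad\dot\mu=\frac{e_I^T(b+\lambda e)}H,\qquad\dot b=-\frac{\dot\mu}{\sqrt m}\,e_I.$$

Thus $\|\dot b\|\le|\dot\mu|\lesssim m/H$. The ratio $\dot\Delta/\Delta$ is $0$ if $|I|>|J|$, and $-|I|/(\sqrt mH)$ otherwise. The Euclidean divergence is $-n\xi^T\psi/H$. Therefore

$$\operatorname{div}V=\mathcal B(\xi,\psi)/H-b^T\dot b+2\dot\Delta/\Delta,$$

and each term is $\lesssim D_y$ in absolute value.

The logarithmic derivatives of $X,H,\tau$ are $\lesssim\sqrt m/H$, and $\dot L/M\lesssim m/H$. Moving the feasible point $y^*$ with velocity $(\xi^T\hat y^*/H)e_I$ keeps it feasible. So $Y$ increases at rate at most $\sqrt{2m}\,Y/H$. In the narrow case $\|\dot A\|\lesssim m/H$.

*Types $x$ and $s$.* Let $(\bar x,\bar s)$ be $(e_J,0)$ or $(0,e_{I^c})$, respectively. Put

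$$r=A\bar x+\bar s,\qquad\vartheta=r^Ty=(c-\lambda e)^T\bar x.$$

Each of $\|r\|$, $|\vartheta|$, $|c^T\bar x|$ is $\lesssim XD_v/m$. Define two fields by

$$V_0:\quad(\dot x,\dot s)=(\bar x,\bar s),$$

$$V_1:\quad(\dot x,\dot s)=\mu(\bar x,\bar s),\qquad\dot A=-rc^T,\qquad(\dot y,\dot w,\dot\lambda)=\vartheta(y,w,\lambda).$$

Then $V=(mV_0+\mu V_1)/X^2$ has the required type. Both fields fix $c$. We have $\dot b=r$ under $V_0$, so $\operatorname{div}V_0=-b^Tr$. Under $V_1$ we have $\dot b=-\vartheta\lambda e$.

The Euclidean divergence of $V_1$ has three parts. The coordinates $A$ contribute $-mc^T\bar x-n\vartheta$. The coordinates $x$ contribute $c^T\bar x$. The coordinates $(y,w,\lambda)$ contribute $(|I|+n-|J|+2)\vartheta$. The terms in $n$ cancel, and

$$\operatorname{div}V_1=(1-m)c^T\bar x+(|I|-|J|+2)\vartheta+2\dot\Delta/\Delta+\vartheta\lambda e^Tb+r^TAc.$$

Here $\dot\Delta/\Delta$ is $-\vartheta$ if $|J|>|I|$, and $-c^T\bar x$ otherwise. Also $r^TAc=\mathcal B((0,-r),(1,0))$. Hence $\sqrt m\,|\operatorname{div}V_0|$ and $|\operatorname{div}V_1|$ are $\lesssim XD_v$, in the sense of (5.1).

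The derivatives of $\mu$ along $V_0$ and $V_1$ are $c^T\bar x$ and $\mu c^T\bar x$. Differentiating the coefficients $m/X^2$ and $\mu/X^2$ therefore adds only $O(|c^T\bar x|/X)$. Thus $-\operatorname{div}V\lesssim D_v$.

Along $V$, the logarithmic derivatives of $\lambda+\lambda_0,H,\tau,X$ are at most $(|\vartheta|+|c^T\bar x|)/X$ in absolute value. Since $X\lesssim M$, we have $|\dot L|/M\lesssim m/X$. In the narrow case $\|\dot A\|+\|\dot b\|\lesssim\sqrt m(\|r\|+|\vartheta|)/X$.

It remains to consider $Y$. If $A$ is replaced by $A-\zeta c^T$ with $\zeta$ small, then $y^*/(1-\zeta^Ty^*)$ is dual feasible. So $Y$ increases at rate at most $Y|r^Ty^*|/X$.

For type $s$, the rate of decrease of $(1-Y/Y_0)_+$ is therefore at most $\Psi_0=Z\sqrt m/X$.

For type $x$, put $\bar g=\sum_{j\in J}g_j$. Then $r^Ty^*=c^Te_J-Yu^T\bar g$. The rate of decrease is at most $|c^Te_J|/X+\Psi_0$, where now $\Psi_0=Z|u^T\bar g|/X$. We have

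$$\|\bar g\|\lesssim m,\qquad\hat y^T\bar g=\lambda|J|,\qquad\big\|u-\hat y/\|\hat y\|\big\|\le\sqrt2\,\sigma/\|\hat y\|.$$

As $\sigma\lesssim\tau$, it follows that $|u^T\bar g|\lesssim m\min(1,\tau/H)$.

For both types, then,

$$f_{\lambda,v}\Psi_0\lesssim\frac{Z\sqrt m}{\lambda+\lambda_0},\qquad f_{L,v}\Psi_0\lesssim Z\sqrt m\,\frac{\lambda+\lambda_0}{XH}.$$

By Proposition 5.2 the integrals are $\lesssim Z\sqrt m(1+\|b\|_\infty)$. Proposition 2.1 gives $E[Z\mid S']\le C\sqrt m$, and $b$ is independent of $Z$. So the extra term contributes $\lesssim mP(S')\lesssim m^{3/2}P(S)$. ∎

**Theorem 5.4.** *There is an absolute constant $C$ such that, for all $1\le m\le n$,*

$$\rho^c(m,n)\le Cm^{3/2}(\ln8n)^C.$$

**Proof.** We have $f_{\lambda,v}D_v=m^{3/2}/(\lambda+\lambda_0)$. The product $f_{L,v}D_v$ equals $m^{3/2}(\lambda+\lambda_0)$ divided by $XH$ or by $X\tau$. These are the integrands of Proposition 5.2. In the wide case, Jensen's inequality and Proposition 2.1(c), (d) give

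$$E\big[\min\{M,1+|b^Ty^*|/\sqrt m\}\mid S'\big]\le E\big[\min\{M,1+Y/\sqrt m\}\mid S'\big]\le C\ln M.$$

Since $P(S'')\le3P(S)$, Proposition 5.3 and (3.1) yield $E[N1_S]\lesssim m^{3/2}P(S)$. ∎

## 6. An estimation for an auxiliary problem

We now let $n\to\infty$ in one of two regimes:

- (A) $m$ is fixed and $Q=\exp(\ell^{1/4})$;
- (B) $3\le m\le n^{1/400}$ and $Q=n^{1/3}$.

In both, $m\ell\le Q^{1/100}$ for large $n$. In regime (B) all estimates are uniform in $m$. Put $R_0=\frac12\sqrt{\ln Q}$ and $\mathcal I=[Q/n,1/Q]$.

Fix $y^*\in R^m$ with $\|y^*\|\le Q^{1/10}$, and an affine function $\beta(\delta)\in R^m$ that is not identically zero. Take $k$ independent pairs $(z_j,\xi_j)$, where $n/2\le k\le2n$. The variate $z_j$ is half-normal, and $\xi_j+z_jy^*$ is an independent standard normal vector. Consider

$$\text{maximize }\beta(\delta)^T\pi\quad\text{subject to }\xi_j^T\pi\le z_j+\delta\quad(j\le k).\tag{6.1}$$

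For a point $\pi$ write $\kappa=1/\|\pi\|$, $\omega=\kappa\pi$ and $R=\kappa\delta$.

A *breakpoint* is a feasible pair $(\pi,\delta)$ with $\delta\in\mathcal I$, at which $m+1$ constraints are tight and their vectors $\xi_j$ span a cone containing $\beta(\delta)$. It is *regular* if $R\ge R_0$ and these vectors have norms at most $m\ell$.

**Proposition 6.1.** *With probability at least $1-\exp(-Q^{1/4})$, every pair $(\pi,\delta)$ with $\delta\in\mathcal I$ that violates at most one constraint has $\|\pi\|\le\delta/R_0$.*

**Proof.** If $\|\pi\|>\delta/R_0$, every constraint with $z\le Q/n$ and $\omega^T\xi\ge2R_0$ is violated. So the half-space of violated pairs $(z,\xi)$ has measure at least $Q^{2/5}/n$. Apply (2.5) to each half of the sample. ∎

We shall use the following fact twice. Let a square matrix $W$ have the standard normal law weighted by $|\det W|^i$, and let $h$ be a fixed vector. Then

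$$\|W^{-T}h\|\ \text{ is distributed as }\ \|h\|/\chi_{i+1}.\tag{6.2}$$

Indeed, by rotation we may take $h$ to be the first unit vector. Then $1/\|W^{-T}h\|$ is the distance of the first column from the span of the others, whose density is proportional to $r^i\phi(r)$.

**Proposition 6.2.** *Let $y^*=0$. The expected number of regular breakpoints is $(\gamma_m/2+o(1))\ln n$ in regime* (A), *and at least $C^{-1}m^{3/2}\ln n$ in regime* (B).

**Proof.** At a breakpoint, almost surely exactly two $m$-subsets of the tight vectors contain $\beta(\delta)$ in their cone. We therefore count, with weight $1/2$, the values of $\delta$ at which a further slack vanishes for an optimal basis.

Number the basic constraints $1,\ldots,m$ and the further one $0$. Put

$$\Xi=[\xi_1,\ldots,\xi_m],\qquad t_j=\kappa z_j,\qquad t=(t_1,\ldots,t_m)^T,\qquad\alpha=\Xi^{-T}t.$$

A new constraint is violated with probability $q=E\bar\Phi(R+\kappa z)$. Its slack has density $\kappa p$ at zero, where $p=E\phi(R+\kappa z)$. For a fixed basis the slack is affine in $\delta$. Comparing with its value at $\delta=0$ shows that its absolute slope at a root is $|t_0-\alpha^T\xi_0|/(\kappa\delta)$.

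By a change of variables, the expected number of regular breakpoints per unit of $\ln\delta$ is thus

$$\tfrac12E\Big[U\,\frac pq\,|t_0-\alpha^T\xi_0|\,1_{\rm regular}\Big],\qquad U=\frac{(k-m)q}{1-q}.\tag{6.3}$$

Here the basis is the optimal one at $\delta$, an unbounded problem contributes zero, and constraint $0$ is conditioned to be tight.

As in Section 4, weighting by $U$ counts the bases with exactly one violated constraint. These arise by deleting one of the $m$ constraints of the optimal basis. Hence $EU\le m$. By Proposition 6.1 and $R\le\max_j\|\xi_j\|$, also

$$E\big[U\,1\{R_0\le R\le m\ell/2\}\big]=m(1-o(1)).\tag{6.4}$$

By rotational symmetry, (6.3) does not depend on the direction of $\beta(\delta)$, and we average over this direction. Write the tight vectors as $\xi_j=(R+t_j,\eta_j)$, the first coordinate being along $\omega$. Let $P_0$ be the law under which the following are independent:

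- the vectors $\eta_j$, which are standard normal in $R^{m-1}$;
- the variates $t_j\ge0$, with density proportional to $\exp(-Rt_j-\frac12(1+\kappa^{-2})t_j^2)$;
- an auxiliary point $x$, uniform on the simplex $\{x\ge0,\ e^Tx=1\}$.

Replacing the components of $\xi_1,\ldots,\xi_m$ along $\omega$ by $\pi$ has Jacobian $|\det\Xi|\,\|\pi\|^{-m}$. The solid angle of the cone of $\Xi$ is proportional to $|\det\Xi|\int\|\Xi x\|^{-m}dx$. So the conditional law given $\pi$ is the marginal of the law $P_*$ defined by

$$dP_*\ \propto\ (\det\Xi)^2\,\|\Xi x\|^{-m}\,dP_0.$$

By (6.3) and (6.4), it remains to estimate

$$G=\frac pq\,E_*\big[|t_0-\alpha^T\xi_0|\,1_{\rm regular}\big].$$

Note that $\kappa\ge1$ when $R\ge R_0$, and that $p/q\ge R$ by Mills' ratio.

*Regime* (A). As $R\to\infty$, uniformly in $\kappa\ge1$, we have $p/q\sim R$. The densities of the $Rt_j$ converge to the exponential density and are bounded by a constant multiple of it. Furthermore $R^m\|\Xi x\|^{-m}\le1$, and this factor tends to $1$. Finally,

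$$|\det\Xi|\,|t_0-\alpha^T\xi_0|=\big|\det(1,\eta_j,Rt_j)_{j=0}^m\big|.$$

By dominated convergence, $G$ without its indicator tends to $E|\varepsilon_0-\mathcal A(\eta_0)|$. Here $\eta_1,\ldots,\eta_m$ are weighted by the squared volume of their simplex, and $\mathcal A$ is the affine function with $\mathcal A(\eta_j)=\varepsilon_j$ for $1\le j\le m$. For $R_0\le R\le m\ell/2$ the indicator does not affect the limit.

The weight does not involve the centroid $\bar\eta$. So $\eta_0-\bar\eta$ is normal with covariance $(1+1/m)I$, and is independent of the gradient of $\mathcal A$. We have $\mathcal A(\bar\eta)=\bar\varepsilon$. By (6.2) with $i=2$, the gradient has norm $(\sum_j(\varepsilon_j-\bar\varepsilon)^2)^{1/2}/\chi_3$. A normal variate divided by an independent $\chi_3$ has the law of $\Theta$. Hence the limit is $\gamma_m/m$.

*Regime* (B). Let $R_0\le R\le m\ell/2$. Write $a=Re+t$ for the first row of $\Xi$, and $\eta$ for the remaining rows. We first show that, for every event $\mathcal E$,

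$$P_*(\mathcal E)\le C_1^m\sqrt{P_0(\mathcal E)}.\tag{6.5}$$

Under $P_0$, $(\det\Xi)^2$ is distributed as $\|a\|^2\chi_1^2\cdots\chi_{m-1}^2$ with independent factors. Its second moment is thus at most $Cm^2$ times its squared mean. Under weighting by $(\det\Xi)^2$ alone,

$$E\|\Xi x\|^2\le CR^2+(m+1)E\|x\|^2\le CR^2.$$

By Jensen's inequality the normalizing constant of $P_*$ is at least $(CR)^{-m}E_0(\det\Xi)^2$. Now $\|\Xi x\|\ge R$ and the Cauchy–Schwarz inequality give (6.5).

Rotate $R^{m-1}$ so that $\eta x$ lies on the positive first axis, and let $\zeta$ be the first row of $\eta$. Under $P_0$, $\zeta$ is $\chi_{m-1}x/\|x\|$ plus a standard normal vector in $x^\perp$. The other $m-2$ rows are independent standard normal vectors in $x^\perp$. Let $\Pi$ be the projection onto $\zeta^\perp$. For a large absolute constant $K$, each of the inequalities

$$\|t\|\le K\sqrt m,\qquad\|\Pi e\|\ge\frac{\sqrt m}K,\qquad\operatorname{dist}(t,\operatorname{span}(e,\zeta))\ge\frac{\sqrt m}{KR}$$

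fails with $P_0$-probability at most $(2C_1)^{-2m}$. The reasons are as follows.

1. The $t_j$ are stochastically dominated by half-normal variates.
2. We have $\|\Pi e\|/\sqrt m\ge\operatorname{dist}(\zeta,\operatorname{span}(e,x))/\|\zeta\|$. The numerator is a $\chi_{m-2}$ variate and the denominator a $\chi_{2m-2}$ variate.
3. The vector $Rt$ is independent of $\zeta$ and has density at most $C^m$. For large $K_1$, its $1$-norm exceeds $K_1m$ with probability at most $\exp(-K_1m/C)$. The remaining exceptional set has volume at most $C(K_1m)^2(C/K)^{m-2}$.

By (6.5), all three inequalities hold with $P_*$-probability at least $5/8$. In that case

$$\operatorname{dist}(t,\operatorname{span}(a,\zeta))=\frac{R\|\Pi e\|}{\|\Pi a\|}\operatorname{dist}(t,\operatorname{span}(e,\zeta))\ge\frac{\sqrt m}{CR}.\tag{6.6}$$

Condition on $t,x,\zeta$ and the span of the last $m-2$ rows. In an orthonormal basis of this span, those rows form a square matrix $W$. Its law is the normal law weighted by $|\det W|$ under $P_0$, and so by $|\det W|^3$ under $P_*$.

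In the equation $\Xi^T\alpha=t$, the first two coordinates of $\alpha$ are now determined. The others form a vector $\alpha'=W^{-T}h$, where $\|h\|$ is at least the distance in (6.6). By (6.2), $\|\alpha'\|\ge\sqrt m/(CR)$ with $P_*$-probability at least $1/2$.

Since $\eta_0$ is an independent normal vector, $|t_0-\alpha^T\xi_0|\ge\sqrt m/(CR)$ with probability at least $1/4$. By (6.5), regularity fails with probability $o(1)$. Thus $G\ge\sqrt m/C$.

In both regimes it remains to integrate over $\mathcal I$, whose logarithmic length is $\ln(n/Q^2)$. ∎

**Proposition 6.3.** *For $k=n-m$, the conclusions of Proposition 6.2 hold uniformly for $\|y^*\|\le Q^{1/10}$.*

**Proof.** The expected number is $\binom{k}{m+1}$ times the integral of $(1-q)^{k-m-1}$ over the $(m+1)$-tuples defining a regular breakpoint. For a given function $\beta$, this set of tuples does not depend on $y^*$.

On this set $z_j\le\|\xi_j\|\|\pi\|\le m\ell/Q$. The joint density therefore differs from the one for $y^*=0$ by a factor $\exp(O(m^3\ell^2Q^{-9/10}))=1+o(1)$.

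Let $q_0(\kappa)=E\bar\Phi(R+\kappa z)\le1/2$. The present violation probability is $q_0(\kappa+\omega^Ty^*)$. The function $q_0$ decreases, $\kappa q_0(\kappa)$ increases, and $\kappa\ge Q$. Hence

$$\ln(1-q)=(1+O(Q^{-9/10}))\ln(1-q_0(\kappa)).$$

The expected number thus lies, up to factors $1+o(1)$, between the two expected numbers for $y^*=0$ with $\lfloor k(1\pm Q^{-1/2})\rfloor$ constraints. ∎

## 7. The asymptotic behavior of $\rho^c(m,n)$

Condition on $S$, and let the anchor be the dual optimal solution. Call it *typical* if

$$|J^*|=m,\qquad Y\le Q^{1/10},\qquad\min_iy_i^*\ge Q^{-1/10}.$$

By Proposition 2.1(b), this fails with probability $O(Q^{-1/20})$. For a typical anchor put

$$B=(I+y^*y^{*T})^{1/2},\qquad z_j=-u^Tg_j,\qquad\xi_j=-Ba_j,\qquad y=y^*+YB\pi,\qquad\lambda=Y\delta.$$

Then $w_j=Y(z_j+\delta-\xi_j^T\pi)$. When $s=0$, the primal equations read $\sum_jx_j\xi_j=\beta(\delta)$, with $\beta(\delta)=-B(b+Y\delta e)$.

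For $j\notin J^*$, the variate $z_j$ is half-normal. Given $z_j$, the vector $a_j$ is normal with mean $z_jy^*/Y$ and covariance $B^{-2}$. Since $By^*=Yy^*$, these $n-m$ columns form exactly the problem (6.1).

Two sets of constraints are absent from (6.1). The first is $y\ge0$. If $\delta\in\mathcal I$ and $R\ge R_0$, then $\|y-y^*\|\le Y^2/Q$, and so $y>0$.

The second consists of the constraints $\omega^T\xi_j\le R$ for $j\in J^*$. Replacing $c_{J^*}$ by $y^*$ has Jacobian $|\det A_{J^*}|$, and primal feasibility of the optimal basis only fixes the signs of its columns. Hence, given $y^*$, $b$ and the other columns, the matrix $(\xi_j)_{j\in J^*}$ has, up to column signs, the normal law weighted by its absolute determinant. A single column then has, up to sign, the normal law weighted by its norm. For any unit vector $\omega$ determined by the conditioning, the Cauchy–Schwarz inequality gives

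$$P(|\omega^T\xi_j|\ge R_0)\le C\exp(-R_0^2/4)=CQ^{-1/16}\qquad(j\in J^*).\tag{7.1}$$

So in expectation a fraction $1-o(1)$ of the regular breakpoints satisfy all the absent constraints. Each of these is an $L$-edge of the path, with two vertices of its own. Therefore $\rho^c(m,n)$ is at least $2-o(1)$ times the lower estimate in Proposition 6.3.

**Theorem 7.1.** *There is an absolute constant $C$ such that $\rho^c(m,n)\ge C^{-1}m^{3/2}\ln n$ whenever $n\ge(2m)^C$.*

**Proof.** Apply the preceding observation in regime (B) for $m\ge3$, and in regime (A) for $m=1,2$. ∎

**Theorem 7.2.** *For every fixed $m$, with $\gamma_m$ given by* (1.1),

$$\lim_{n\to\infty}\frac{\rho^c(m,n)}{\ln n}=\gamma_m.$$

**Proof.** We work in regime (A), and constants may now depend on $m$. The lower bound has just been proved.

Let $h$ be the number of vertices of the convex hull of all columns. A column that is basic on an edge maximizes $\hat y^Tg_j$, so it is almost surely such a vertex. Hence $N\le2\binom{m+h}{m}$.

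The law $\Gamma$ has independent coordinates in a suitable orthonormal basis. By [6], a sample of size at most $n$ from such a law has $O(\ell^m)$ hull vertices on average. If $i$ given points are hull vertices, they remain so when the sample is split into $i$ nearly equal groups, one containing each point. The groups are independent, so the $i$th factorial moment is $O(\ell^{mi})$. Adding the at most $m$ anchor columns, we see that all moments of $h$ and $N$, given $S$ or given $S'$, are bounded by powers of $\ell$. An event whose conditional probability is at most a fixed negative power of $Q$ therefore contributes $o(1)$ to $\rho^c$.

We may consequently assume all of the following.

1. The anchor is typical, the conclusion of Proposition 6.1 holds, and all vertices have $\lambda\le\ell$.
2. We have $\|\xi_j\|<R_0$ for $j\in J^*$, and $\|\xi_j+z_jy^*\|\le\ell/2$ for $j\notin J^*$.
3. For $0\le\lambda\le Q^{-9/10}$, the vector $b+\lambda e$ does not lie in the span of $m-1$ vectors $a_j$ belonging to hull vertices.

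For the last item, recall that $b$ is normal and independent of the columns given $S'$. So the item fails with probability at most $\sqrt m\,Q^{-9/10}E[h^{m-1}\mid S']$ given $S'$, and $P(S')\le2P(S)$.

Consider a vertex with $\lambda/Y\in\mathcal I$. By item 1 it has $R\ge R_0$, so $y>0$, and its $L$-edge has $|I|=m$ and $|J|=m\pm1$. Item 3 excludes $|J|=m-1$. By item 2 no column of $J^*$ is tight, so the edge is a breakpoint. Its tight constraints have $z_j\le\|\xi_j\|/Q$, and item 2 then gives $\|\xi_j\|\le\ell$. So the breakpoint is regular. By Proposition 6.3, these vertices contribute at most $(\gamma_m+o(1))\ln n$.

Every other vertex has $\lambda\le Q^{11/10}/n$ or $1/Q\le\lambda\le\ell$. For both intervals, Proposition 4.1 applies with $T=O(\ln Q)=O(\ell^{1/4})$. These vertices contribute $O(\ell^{7/8})=o(\ln n)$. ∎

**Remark.** The condition in [16] is that the problem be bounded, which could be read as including infeasible problems. Up to a null set, that event is $S'$. For fixed $m$ we have $P(S'\setminus S\mid S')=O(1/n)$, so the moment bound above shows that Theorem 7.2 holds under this reading too.

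## 8. Conclusion

For fixed $m$, the average number of steps stays bounded in Smale's model only because most problems are unbounded. On solvable problems, every halving of $\lambda$, over nearly the whole range from $1$ to $1/n$, costs about $\gamma_m\ln2$ steps. The algorithm still needs only $m^{3/2}$ steps on average, up to a polylogarithmic factor in $n$, whatever the shape of the problem.

Two gaps remain. We have not determined the best power of the logarithm in Theorem 5.4, and Theorem 7.1 does not cover $n$ comparable to $m$. We conjecture that $\rho^c(m,n)$ has order $m^{3/2}\ln(2n/m)$ for all $m\le n$.
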